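# Last-iterate abstract convergence theorem for quasi-convex optimization problems without coercivity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subgradient methods for quasi-convex optimization are not descent methods. For constant and diminishing stepsizes, the abstract convergence theorem of Yu, Hu, Yang and Choy controls only the lower limit of the values of a non-coercive objective. We consider sequences in $\mathbb R^n$ that have steps bounded in terms of the stepsize and satisfy the basic inequality with respect to every feasible point of lower value, with a general modulus in place of a power. We prove that the function value never rises above an earlier value by more than $n+1$ times the modulus at the scaled maximal stepsize. Over the class of all moduli, the constant $n+1$ is optimal in every dimension. A constant of order $n$ suffices for inexact inequalities. Consequently, the upper limit is bounded for constant stepsizes and, in the exact case, the values converge to the infimum for all diminishing nonsummable stepsizes. This applies to the projected subgradient method for every uniformly continuous quasi-convex function. For the dynamic stepsize rule on solvable problems that are Hölder continuous of order $p\le1$, the last iterate has error $o(k^{-p/2})$, and the worst-case constant in the bound $O(k^{-p/2})$ is exponential in $n$. An example shows that coercivity cannot be dropped under the original hypotheses.

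**KEYWORDS**

Quasi-convex programming; subgradient method; basic inequality; abstract convergence theorem; last iterate

## 1. Introduction

Quasi-convex objectives arise whenever a ratio, an efficiency or an ordinal utility is optimized. They are often not coercive, and their solution sets may be unbounded or empty. Subgradient methods suit such problems because an iteration needs only a normal vector to a sublevel set and a projection. However, the function value may increase along the iteration, so a guarantee for the best iterate says little about the current one.

Kiwiel [5] developed the convergence theory of the quasi-convex subgradient method, and Hu et al. [4] studied an inexact version. Yu et al. [10] placed many such methods in one framework for the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is quasi-convex and continuous and $X$ is nonempty, closed and convex. We write $f_*\ge-\infty$ for the infimum and $X^*$ for the possibly empty solution set. For $\{x_k\}\subseteq X$, put

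$$\Delta_k(y):=\|x_{k+1}-y\|^2-\|x_k-y\|^2.$$

The framework of [10] takes $X^*\neq\emptyset$, an order $p>0$, stepsizes $v_k\ge0$, and two conditions.

**(H1)** $\Delta_k(x^*)\le-\alpha_kv_k(f(x_k)-f_*)^{1/p}+\beta_kv_k^2$ whenever $x^*\in X^*$ and $x_k\notin X^*$.

**(H2)** $\alpha_k,\beta_k>0$, $\alpha_k\to\alpha>0$ and $\beta_k\to\beta>0$.

For a constant stepsize $v$, [10, Theorem 3.1] gives $\liminf f(x_k)\le f_*+(\beta v/\alpha)^p$. For the diminishing rule

$$v_k>0,\qquad v_k\to0,\qquad \sum_kv_k=\infty,\tag{2}$$

it gives $\liminf f(x_k)=f_*$. It gives the full limit if $f$ is coercive and the distance to $X^*$ grows by $O(v_k)$ per step. For the dynamic rule

$$v_k=\frac{\alpha_k\lambda_k}{2\beta_k}(f(x_k)-f_*)^{1/p},\qquad0<\underline\lambda\le\lambda_k\le\overline\lambda<2,\tag{3}$$

it gives convergence without a rate. Hu, Li and Yu [3] extended the framework to an inexact inequality. They obtained complexity bounds for the best iterate, and rates for the whole sequence under weak sharp minima.

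More is known for convex problems. Comparison with earlier iterates gives dimension-free last-iterate bounds with a logarithmic loss; see Shamir and Zhang [9] and the abstract treatment of Lin et al. [7]. Answering a question of Koren and Segal [6], Beretta et al. [1] recently considered a convex $L$-Lipschitz function on $\mathbb R^n$ and a constant stepsize $\eta$. They showed that the last value exceeds the best one by at most $n\eta L^2$, and gave examples with error at least $(n-2)\eta L^2/8$. An extension to decreasing stepsizes on bounded sets is reported in [1, Section 2]. Their proof bounds $f$ at midpoints of iterates by convexity, a step that fails for quasi-convex functions.

The present paper establishes a last-iterate theorem in the abstract quasi-convex framework. A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. We replace (H1) by the following condition.

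**(H1\*)** For each $k$, one has $\|x_{k+1}-x_k\|^2\le\beta_kv_k^2$ and

$$\Delta_k(y)\le-\alpha_kv_kr+\beta_kv_k^2\quad\text{whenever } y\in X,\ r\ge0,\ f(x_k)-f(y)>\omega(r).\tag{4}$$

For $\omega(r)=r^p$, (4) is the inequality of (H1) with $x^*$ replaced by any feasible point of lower value. The choice $\omega(r)=\epsilon+r^p$ corresponds in the same way to the inexact inequality of [3]. Condition (H1\*) is stronger than (H1), but the usual methods satisfy it:

- For convex problems with bounded subgradients, the standard and incremental methods satisfy it with $\omega(r)=r$; see [8, Lemma 2.1].
- For uniformly continuous quasi-convex $f$, the standard method and the method proposed in [10] satisfy it with the modulus of continuity $\omega_f$ of $f$ (Lemma 4.1).

Some strengthening is unavoidable. Example 4.3 shows that the last iterate may fail to converge in value when coercivity is simply deleted from [10, Theorem 3.1(ii)].

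Our first contribution is a bound on the total increase of the function value (Theorem 3.1). For the standard method with stepsizes at most $v$, it reads

$$f(x_k)\le f(x_i)+(n+1)\,\omega_f(v)\qquad\text{for all } i\le k.\tag{5}$$

Our second contribution is an abstract convergence theorem under (H1\*) and (H2) (Theorem 3.2). It bounds the upper limit for constant stepsizes, removes coercivity and solvability for diminishing stepsizes, and gives a last-iterate rate for dynamic stepsizes without any growth condition.

Our third contribution is a set of lower bounds (Theorem 4.6). Over all moduli, the constant $n+1$ is exactly optimal in Theorem 3.1, and it cannot be replaced in (5) by any number below $n$. For a fixed power $r^p$ with $p\le1$, Theorem 3.1 is sharp within the factor $2^p$. In the convex Lipschitz case with constant stepsize, the constant $n$ of [1] remains smaller than ours by one.

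The paper is organized as follows. Section 2 collects notation and geometric lemmas. Section 3 proves the abstract results. Section 4 applies them to subgradient methods and proves the lower bounds.

## 2. Notations and preliminary results

We write $\mathbf S$ for the unit sphere, $P_X$ for the Euclidean projection onto $X$, $e_j$ for the coordinate vectors, and $t_+:=\max\{t,0\}$. For $\epsilon\ge0$, the $\epsilon$-quasi-subdifferential [4] is

$$\partial^*_\epsilon f(x):=\{g:\ \langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)-\epsilon\},$$

and $\partial^*f:=\partial^*_0f$. By separation, it contains a unit vector. If $f$ is uniformly continuous on $\mathbb R^n$, then

$$\omega_f(r):=\sup\{|f(x)-f(y)|:\|x-y\|\le r\}$$

is finite, subadditive and continuous, with $\omega_f(0)=0$. The classical Hölder condition of order $p$ means $\omega_f(r)\le Lr^p$.

The first lemma is classical.

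**Lemma 2.1.** *At most $n+1$ vectors of $\mathbb R^n$ can have pairwise negative inner products.*

*Proof.* Given $n+2$ such vectors, write a linear dependence among the first $n+1$ as $\sum_{i\in I}c_iu_i=\sum_{j\in J}c_ju_j=:z$, with positive coefficients, $I\cap J=\emptyset$ and $I\ne\emptyset$. Multiplying the two sides gives $\|z\|^2\le0$, whereas $\langle z,u_{n+2}\rangle<0$. □

The inexact and dynamic cases need a different tool.

**Definition 2.2.** Points $z_0,\dots,z_M$ form a *self-approaching sequence* if $\|z_l-z_i\|<\|z_j-z_i\|$ whenever $i<j<l$. We denote by $\Lambda_n$ the largest number of points of such a sequence in $\mathbb R^n$.

Conroy et al. [2, Theorem 1] proved $\Lambda_n\le8n$ by showing that successive differences are nearly orthogonal on average. Their constant may be used throughout. For completeness, we prove the linear bound with a cruder constant.

**Lemma 2.3** (cf. [2]). $\Lambda_n\le188n$.

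*Proof.* Let $z_0,\dots,z_M$ be self-approaching, with $M\ge2$ and $z_M=0$. Then $\rho_j:=\|z_{j+1}-z_j\|>0$ for $j<M$, and $z_j\ne0$ for $0<j<M$. Put $u_j:=(z_{j+1}-z_j)/\rho_j$. For $i<j$ we have $\|z_i\|\le\|z_j-z_i\|\le\rho_i$, and hence

$$\|z_i\|\le\rho_i,\qquad\|z_j\|\le2\rho_i,\qquad2\langle z_i,z_j\rangle\le\|z_j\|^2.\tag{6}$$

Fix $i\le M-3$ and $y\in\{z_i,z_{i+1}\}$. For $i+2\le j<M$, let

$$b_j(y):=\frac{\|z_j-y\|^2-\|z_{j+1}-y\|^2}{2\rho_j}\ge0.$$

Split these indices into consecutive blocks. Block $0$ starts at $a_0:=i+2$, and block $s+1$ starts at the least index $a_{s+1}>a_s$ with $\rho_{a_{s+1}}<\|z_{a_s}\|/2$, if there is one. Write $r_s:=\|z_{a_s}\|$, $w_s:=z_{a_s}/r_s$ and $c_s:=\langle-y,w_s\rangle_+$. By (6), we have $\rho_j\ge r_s/2$ throughout block $s$, and

$$r_0\le2\rho_i,\qquad r_{s+1}\le r_s/2,\qquad\langle w_s,w_t\rangle\le2^{s-t-1}\quad(s<t).$$

The last inequality gives $\|\sum c_sw_s\|^2\le2\sum c_s^2$. Since $\sum c_s^2=\langle-y,\sum c_sw_s\rangle$, it follows that $\sum c_s^2\le2\|y\|^2$. By telescoping, the sum of $b_j(y)$ over block $s$ is at most $(\|z_{a_s}-y\|^2-\|y\|^2)/r_s\le r_s+2c_s$. Therefore

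$$\Big(\sum_jb_j(y)^2\Big)^{1/2}\le\frac4{\sqrt3}\rho_i+2\sqrt2\,\|y\|.$$

This is at most $5.2\rho_i$ for $y=z_i$ and at most $8\rho_i$ for $y=z_{i+1}$.

Now $\rho_i\langle u_i,u_j\rangle=b_j(z_{i+1})-b_j(z_i)$ is a difference of nonnegative numbers, so $\sum_{j\ge i+2}\langle u_i,u_j\rangle^2\le5.2^2+8^2<92$. The Gram matrix $G$ of $u_0,\dots,u_{M-1}$ thus satisfies $\|G\|_F^2\le187M$. Its rank is at most $n$, so $M^2=(\operatorname{tr}G)^2\le187nM$. □

We end this section by relating $\Lambda_n$ to the increase of a scalar sequence.

**Lemma 2.4.** *Let $x_m,\dots,x_N\in\mathbb R^n$, $t_m,\dots,t_N\in\mathbb R$ and $h_1,h_2>0$. Suppose that*

(a) *$t_{k+1}\le t_k+h_1$ for $m\le k<N$;*

(b) *$\Delta_k(x_i)<0$ whenever $m\le i<k<N$ and $t_k>t_i+h_2$.*

*Then $t_N\le t_m+\Lambda_n(h_1+h_2)$.*

*Proof.* Suppose not. For $j=0,\dots,\Lambda_n$, let $\tau_j<N$ be the last index with $t_{\tau_j}\le t_m+j(h_1+h_2)$. By (a), $t_k>t_m+j(h_1+h_2)-h_1$ for all $k\ge\tau_j$. Hence $t_k>t_{\tau_i}+h_2$ whenever $i<j$ and $k\ge\tau_j$. In particular $\tau_i<\tau_j$, and by (b), $\|x_k-x_{\tau_i}\|$ is strictly decreasing for $k\ge\tau_j$. The $\Lambda_n+1$ points $x_{\tau_j}$ are therefore self-approaching, a contradiction. □

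## 3. Abstract convergence theorem

This section first bounds the increase of the function value over a finite range of indices, and then derives the convergence theorem. Put

$$\kappa:=n+1\ \text{ if }\omega(0)=0,\qquad\kappa:=2\Lambda_n\ \text{ if }\omega(0)>0.$$

**Theorem 3.1.** *Suppose that* (H1\*) *holds for $m\le k\le N$, with $\alpha_k\ge a>0$, $0<\beta_k\le b$ and $0<v_k\le v$ for these $k$. Then*

$$f(x_N)\le f(x_m)+\kappa\,\omega\Big(\frac{2bv}a\Big).\tag{7}$$

*Proof.* Write $f_k:=f(x_k)$, $h:=\omega(2bv/a)$, $d_k:=\sqrt b\,v_k$ and $d:=\sqrt b\,v$. Then $\|x_{k+1}-x_k\|\le d_k\le d$. For $y\in X$, (H1\*) gives

$$\Delta_k(y)\le d_k^2\qquad\text{if }y=x_k\text{ or }f_k-f(y)>\omega(0),\tag{8}$$

$$\Delta_k(y)<d_k^2-2dd_k\qquad\text{if }f_k-f(y)>h.\tag{9}$$

Inequality (9) is strict because, by continuity of $\omega$, (4) applies with some $r>2bv/a$.

We first claim that

$$f_{k+1}\le f_k+h\qquad\text{for }m\le k<N.\tag{10}$$

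Let $\xi:=\|x_{k+1}-x_k\|\le d$. The triangle inequality gives

$$\Delta_{k+1}(x_k)\ge(\xi-d_{k+1})_+^2-\xi^2\ge d_{k+1}^2-2dd_{k+1},$$

since the middle expression is nonincreasing in $\xi\ge0$. Comparison with (9) proves (10).

If $h=0$, then (10) proves (7), so let $h>0$. If $\omega(0)>0$, then (7) follows from (9), (10) and Lemma 2.4 with $t_k=f_k$ and $h_1=h_2=h$.

Now let $\omega(0)=0$, and suppose that $f_N>f_m+(n+1)h$. We lengthen the last step. Put $\nu:=d/d_N\ge1$ and $w:=x_N+\nu(x_{N+1}-x_N)$. For every $y$,

$$\|w-y\|^2-\|x_N-y\|^2=\nu\Delta_N(y)+\nu(\nu-1)\|x_{N+1}-x_N\|^2.$$

Hence (8) and (9) remain valid at $k=N$ when $x_{N+1}$ is replaced by $w$ and $d_N$ by $d$. We make this replacement.

For $j=0,\dots,n$, let $\tau_j$ be the last index in $[m,N]$ with $f_{\tau_j}\le f_m+jh$, and let $\tau_{n+1}:=N$. By (10), $\tau_0<\dots<\tau_{n+1}$. Put $z_j:=x_{\tau_j}$. For $i<j$, telescoping gives

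$$2\langle z_i-w,z_j-w\rangle=\|w-z_i\|^2-\|z_j-z_i\|^2+\|w-z_j\|^2=\sum_{k=\tau_j}^N\big(\Delta_k(z_i)+\Delta_k(z_j)\big).\tag{11}$$

For $j\le n$, we bound the terms of this sum as follows.

- The term $k=\tau_j$ is at most $2d^2$ by (8), because $f_{\tau_j}>f(z_i)$.
- For $\tau_j<k<N$, we have $f_k>f(z_j)$ and $f_k>f(z_i)+h$. By (8) and (9), the term is less than $2d_k^2-2dd_k\le0$.
- The term $k=N$ is less than $-2d^2$, because (9) applies to both $z_i$ and $z_j$.

Thus (11) is negative. For $j=n+1$, the sum has one term, which is less than $-d^2+d^2=0$. The $n+2$ vectors $z_j-w$ therefore have pairwise negative inner products, contrary to Lemma 2.1. □

**Theorem 3.2.** *Let $\{x_k\}\subseteq X$ satisfy* (H1\*) *and* (H2).

(i) *If $v_k=v>0$ for all $k$, then*

$$\limsup_{k\to\infty}f(x_k)\le f_*+\omega\Big(\frac{\beta v}\alpha\Big)+\kappa\,\omega\Big(\frac{2\beta v}\alpha\Big).$$

(ii) *If $\{v_k\}$ satisfies (2), then $\limsup f(x_k)\le f_*+(\kappa+1)\omega(0)$. In particular, if $\omega(0)=0$, then*

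$$\lim_{k\to\infty}f(x_k)=f_*.$$

(iii) *Let $\omega(r)=r^p$ with $0<p\le1$, let $X^*\ne\emptyset$, and let $\{v_k\}$ be given by (3). Put*

$$q:=\frac1{1-(\overline\lambda/2)^p},\quad\gamma:=\sup_k\frac{\alpha_k\sqrt{\beta_{k+1}}}{\alpha_{k+1}\sqrt{\beta_k}},\quad B:=q^2\big(1+(\gamma\overline\lambda)^p\big),\quad c:=\underline\lambda(2-\overline\lambda)\inf_k\frac{\alpha_k^2}{4\beta_k}.$$

*Then, for every $k$,*

$$f(x_k)-f_*\le B^{\Lambda_n}\min_{i\le k}(f(x_i)-f_*)\le B^{\Lambda_n}\Big(\frac{\operatorname{dist}^2(x_0,X^*)}{c(k+1)}\Big)^{p/2}.\tag{12}$$

*Moreover, $f(x_k)-f_*=o(k^{-p/2})$.*

*Proof.* (i) and (ii). Let $\bar v:=\lim v_k$, and fix $y\in X$ and $r>\beta\bar v/\alpha$. Suppose that $f(x_k)-f(y)>\omega(r)$ for all large $k$. Then (4) and (H2) give $\Delta_k(y)\le-\sigma v_k$ for some $\sigma>0$ and all large $k$. This is impossible, since $\sum v_k=\infty$. As $y$ and $r$ are arbitrary,

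$$\liminf_{k\to\infty}f(x_k)\le f_*+\omega(\beta\bar v/\alpha).\tag{13}$$

Now fix $r>2\beta\bar v/\alpha$. By (H2) and Theorem 3.1, $f(x_N)\le f(x_m)+\kappa\omega(r)$ for all large $m$ and all $N\ge m$. Hence

$$\limsup f(x_k)\le\liminf f(x_k)+\kappa\,\omega(2\beta\bar v/\alpha).$$

Together with (13), this proves both assertions, also when $f_*=-\infty$.

(iii) By (H2), $\gamma<\infty$ and $c>0$. Write $E_k:=f(x_k)-f_*$. If $E_k=0$, then $v_k=0$ and the sequence stays at $x_k$. It therefore suffices to consider the initial range of indices with $E_k>0$. Taking the supremum over $r$ in (4) gives

$$\Delta_k(y)\le-\alpha_kv_k(f(x_k)-f(y))^{1/p}+\beta_kv_k^2\qquad\text{if }y\in X,\ f(y)<f(x_k).\tag{14}$$

If $E_k>qE_i$, then $(E_k-E_i)^{1/p}>(\overline\lambda/2)E_k^{1/p}\ge\beta_kv_k/\alpha_k$, and so $\Delta_k(x_i)<0$.

Next suppose that $E_{k+1}>E_k$. The step bound in (H1\*) gives $\Delta_{k+1}(x_k)\ge-2\sqrt{\beta_k\beta_{k+1}}\,v_kv_{k+1}$. Combining this with (14) and (3), we obtain

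$$(E_{k+1}-E_k)^{1/p}\le\frac{\overline\lambda}2E_{k+1}^{1/p}+\gamma\overline\lambda E_k^{1/p}.$$

Since $t\mapsto t^p$ is subadditive, $E_{k+1}\le q(1+(\gamma\overline\lambda)^p)E_k=(B/q)E_k$. Lemma 2.4, with $t_k=\log E_k$, $h_1=\log(B/q)$ and $h_2=\log q$, now gives the first inequality in (12).

For $x^*\in X^*$, (14) and (3) give $\Delta_k(x^*)\le-cE_k^{2/p}$, as in [10]. Thus $c\sum_kE_k^{2/p}\le\operatorname{dist}^2(x_0,X^*)$, which yields the second inequality. Finally,

$$\frac k2E_k^{2/p}\le B^{2\Lambda_n/p}\sum_{k/2\le i\le k}E_i^{2/p}\to0.\qquad\square$$

**Remark 1.** (i) The use of last visits to equally spaced levels to produce obtuse vectors is due to Beretta et al. [1]. Identity (11) replaces their estimate at midpoints, and the lengthened last step handles arbitrary moduli and unequal stepsizes. Neither quasi-convexity nor continuity of $f$ is used in this section.

(ii) Theorem 3.1 also turns best-iterate complexity bounds, such as those of [3], into last-iterate bounds. Let $\alpha_k=\alpha$, $\beta_k=\beta$, $v_k=v$ and $X^*\ne\emptyset$. Summing (4) at $y=P_{X^*}(x_0)$ and applying (7) from the best iterate gives

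$$f(x_k)-f_*\le\omega\Big(\frac{\operatorname{dist}^2(x_0,X^*)}{\alpha v(k+1)}+\frac{\beta v}\alpha\Big)+\kappa\,\omega\Big(\frac{2\beta v}\alpha\Big).$$

## 4. Application to subgradient methods

We consider the method of [10], allowing inexact quasi-subgradients.

**Algorithm 4.1.** Choose $x_0\in X$, stepsizes $v_k\ge0$, parameters $s_k>0$ and errors $\epsilon_k\ge0$. Given $x_k$, take any $g_k\in\partial^*_{\epsilon_k}f(x_k)\cap\mathbf S$ and set

$$y_k:=P_X(x_k-v_kg_k),\qquad x_{k+1}:=P_X\big(x_k+s_k(y_k-x_k)\big).$$

The *standard method* is the case $s_k=1$, $\epsilon_k=0$. As in [10], there is no stopping test, and every unit vector is admissible at a global minimizer of $f$.

### 4.1. Convergence analysis

**Lemma 4.1.** *Let $f$ be uniformly continuous and $\epsilon_k\le\epsilon$. Then Algorithm 4.1 satisfies* (H1\*) *with $\omega=\epsilon+\omega_f$, $\alpha_k=2s_k$ and $\beta_k=\max\{s_k,s_k^2\}$.*

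*Proof.* Put $t:=\|y_k-x_k\|\le v_k$. Then $\|x_{k+1}-x_k\|\le s_kt\le\sqrt{\beta_k}\,v_k$.

Let $y\in X$ and $f(x_k)-f(y)>\omega(r)$. Then $f(y+rg_k)<f(x_k)-\epsilon_k$, so $\langle g_k,x_k-y\rangle\ge r$; this is the argument of [10, Lemma 2.5]. The projection inequality $\langle y_k-x_k+v_kg_k,y_k-y\rangle\le0$ now gives

$$\langle y_k-x_k,x_k-y\rangle\le-t^2+v_kt-v_kr.$$

Since $P_X$ is nonexpansive,

$$\begin{aligned}\Delta_k(y)&\le2s_k(-t^2+v_kt-v_kr)+s_k^2t^2\\&=-2s_kv_kr+s_kv_k^2-s_k(v_k-t)^2+(s_k^2-s_k)t^2\le-\alpha_kv_kr+\beta_kv_k^2.\qquad\square\end{aligned}$$

Lemma 4.1 and Theorem 3.1 prove (5). They also give the following result.

**Theorem 4.2.** *Let $\{x_k\}$ be generated by Algorithm 4.1 with $s_k\to s>0$, and put $\bar s:=\max\{1,s\}$.*

(i) *If $f$ is uniformly continuous, $\epsilon_k=0$ and $v_k=v>0$, then*

$$\limsup f(x_k)\le f_*+\omega_f(\bar sv/2)+(n+1)\,\omega_f(\bar sv).$$

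(ii) *Suppose that $\min\{f,c\}$ is uniformly continuous for some real $c>f_*$. This holds if $f$ is uniformly continuous or coercive. If (2) holds and $\epsilon_k\to0$, then $f(x_k)\to f_*$.*

(iii) *Suppose that $\omega_f(r)\le Lr^p$ with $0<p\le1$, that $X^*\ne\emptyset$ and $\epsilon_k=0$, and that*

$$v_k=\frac{\lambda_k}{\max\{1,s_k\}}\Big(\frac{f(x_k)-f_*}L\Big)^{1/p}$$

*with $\lambda_k$ as in (3). Then (12) holds with $\alpha_k=2s_kL^{-1/p}$ and $\beta_k=\max\{s_k,s_k^2\}$, and $f(x_k)-f_*=o(k^{-p/2})$.*

*Proof.* Assertions (i) and (iii) follow from Lemma 4.1 and Theorem 3.2, after rescaling $r$ by $L^{1/p}$ in (iii).

For (ii), put $\tilde f:=\min\{f,c\}$. If $f$ is coercive, then $\tilde f$ is constant outside a compact set and hence uniformly continuous. The function $\tilde f$ is quasi-convex, has infimum $f_*$ on $X$, and satisfies $\partial^*_\epsilon f(x)\subseteq\partial^*_\epsilon\tilde f(x)$. For each $\epsilon>0$, Lemma 4.1 applies to $\tilde f$ and a tail of the sequence. Theorem 3.2(ii) then gives $\limsup\tilde f(x_k)\le f_*+(2\Lambda_n+1)\epsilon$. Hence $\tilde f(x_k)\to f_*<c$, and so $f(x_k)\to f_*$. □

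For coercive $f$, convergence of the values implies $\operatorname{dist}(x_k,X^*)\to0$. Thus (ii) contains the coercive case of [10, Theorem 4.2(ii)], with no Hölder condition.

### 4.2. Sharpness

We first show that the hypotheses of [10] do not suffice without coercivity.

**Example 4.3.** Let $a_m:=4^{-m}$ for $m\ge1$. Let $\theta:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $0<\theta(s)\le s$ for $s>0$ and $\theta=a_m/2$ on $[a_m/2,a_m]$. On $X=\mathbb R^3$, define

$$f(t,y,b):=\max\Big\{\min\{1,\,1-(1-|y|)e^t\},\ \sqrt{t^2+y^2}-t,\ \theta(|b|)\Big\}.$$

The sublevel set of the first term at height $s<1$ is the convex set $\{|y|+(1-s)e^{-t}\le1\}$. So $f$ is quasi-convex and continuous, with $f_*=0$ and $X^*=\{(t,0,0):t\ge0\}$. The first term is at most $|y|+(-t)_+$, and it follows that $f\le2\operatorname{dist}(\cdot,X^*)$. This is the restricted Hölder condition of [10]. By [10, Lemma 4.1], the standard method satisfies (H1) and (H2). The distance to $X^*$ grows by at most $v_k$ per step.

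We describe a run in rounds. In round $m$, put $a:=a_m$ and $\delta:=a^2/4$. Starting in $X^*$, move along $X^*$ in steps of length $a$ until $t\ge1/\delta$, and then step to $(t,0,a)$.

At a point with this $t$, with $0\le y\le1-\delta$ and $|b|=a$, we have $f=a/2$. The strict sublevel set there lies in $\{|y'|<1,\ |b'|<a/2\}$, on which

$$\pm\delta(y'-y)-2b(b'-b)>a^2-2\delta>0.$$

Hence both displacements $(0,\pm\delta,-2b)$ are steps of the standard method. Use them to reach $y=1$, where $f=1$. There $(0,1,0)$ is a quasi-subgradient, so we may step to $y=1-\delta$ and then return in the same way to $y=0$. The admissible displacement $(0,0,-b)$ ends the round in $X^*$.

The stepsizes of round $m$ are at most $3a_m$ and have sum at least $1$. Thus (2) holds, but $f(x_k)=1$ infinitely often.

The remaining lower bounds use zigzagging stages of rapidly decreasing length, as does the convex construction in [1]. That construction spends two dimensions per stage, and ours spends one. We first build the slow part of the motion. Given nondecreasing labels $\ell(k)$, call $k$ *terminal* if it is the last index with its label.

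**Lemma 4.4.** *Let $m\ge0$ and $w_0,\dots,w_m,\eta,C>0$. There are points $u_0=0,u_1,\dots,u_N$ and vectors $h_0,\dots,h_N$ in $\mathbb R^m$, and nondecreasing labels $\ell(k)\in\{0,\dots,m\}$, with $\|h_k\|\le\eta$ and $u_{k+1}=u_k-w_{\ell(k)}h_k$, such that:*

(a) *each label occurs an odd number of times, and label $0$ occurs only at $k=0$;*

(b) *the $j$th coordinate of $u_k$ is zero while $\ell(k)<j$, and is positive and strictly increasing while $\ell(k)=j$;*

(c) *$\langle h_k,u_k-u_i\rangle\ge-\eta$ for $i\le k$;*

(d) *$\langle h_k,u_k-u_i\rangle\ge C$ if $\ell(i)\le\ell(k)-2$, or if $\ell(i)<\ell(k)$ and $k$ is terminal.*

*Proof.* Let $K$ be a large odd integer, and put

$$r_j:=K^{3(m+1-j)},\qquad h^{(j)}:=\sum_{l<j}\frac{K^2}{r_l}e_l-\frac1{Kr_j}e_j\qquad(1\le j\le m+1),$$

where the last term is omitted for $j=m+1$. Then $\|h^{(j)}\|=O(1/K)$. For $j=1,\dots,m$ in turn, take $r_j^2$ steps with the vector $h^{(j)}$, and give label $j$ to the points so produced. Set $h_N:=h^{(m+1)}$. Properties (a) and (b) are clear.

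Coordinate $l$ reaches its maximum at the end of stage $l$. This maximum lies between $(\min_j w_j)r_l/K$ and $(\max_j w_j)r_l/K$. There remain $O(r_l^2/K^6)$ steps, during which the coordinate decreases by $O(r_l/K^4)$ in total.

We have $h_k=h^{(j)}$ with $j=\ell(k)+1$ if $k$ is terminal, and $j=\ell(k)$ otherwise. In both cases, all stages $l<j$ are complete at $u_k$. Hence every coordinate contributes at least $-O(K^{-2})$ to $\langle h_k,u_k-u_i\rangle$. In the cases listed in (d), $\ell(i)<j-1$, so coordinate $j-1$ contributes at least $(\min_l w_l)K-O(K^{-2})$. Taking $K$ large proves (c) and (d). □

Adding a zigzag makes the inner products between adjacent labels positive.

**Lemma 4.5.** *Let $M\ge1$, $w_0,\dots,w_M,C>0$ and $0\le\delta_j<\min\{w_{j-1},w_j/2\}$ for $1\le j\le M$. There are $x_0=0,x_1,\dots,x_N$ and $g_0,\dots,g_N$ in $\mathbb R^M$, and labels $0=\ell(0)<\ell(1)\le\dots\le\ell(N)=M$, such that $0<\|g_k\|<1$, $x_{k+1}=x_k-w_{\ell(k)}g_k$, and*

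$$\langle g_k,x_k-x_i\rangle>\begin{cases}\delta_{\ell(k)}&\text{if }\ell(i)=\ell(k)-1,\\ C&\text{if }\ell(i)\le\ell(k)-2.\end{cases}$$

*Proof.* Choose $\sigma\in(0,1)$ so that $a_j:=\sigma\min\{w_{j-1},w_j/2\}$ satisfies $\sigma a_j>\delta_j$ for all $j$. Apply Lemma 4.4 with $m=M-1$, a small $\eta$ and a large constant $C'$. Number its indices $0,\dots,N-1$, and append a zero $M$th coordinate. Add an index $N$ with label $M$, $h_N:=h_{N-1}$ and $u_N:=u_{N-1}-w_{M-1}h_{N-1}$.

Define vectors $q_k$ as follows.

- At the nonterminal indices of label $j$, let $q_k$ be $\sigma e_{j+1},-\sigma e_{j+1},\dots$ alternately. There is an even number of these indices.
- At the terminal index of label $j<M$, let $q_k:=-(a_{j+1}/w_j)\,e_{\min\{j+2,M\}}$.
- Let $q_N:=\sigma e_M$.

Put $\zeta_0:=0$, $\zeta_{k+1}:=\zeta_k-w_{\ell(k)}q_k$, $x_k:=u_k+\zeta_k$ and $g_k:=h_k+q_k$. For small $\eta$, $0<\|g_k\|<1$.

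For $1\le j<M$, coordinate $j+1$ of $\zeta_k$ is zero before label $j$. During label $j$, it alternates between $a_j$ and $a_j-\sigma w_j\le-a_j$, starting and ending at $a_j$. Coordinate $M$ of $\zeta_N$ exceeds all its earlier values by at least $a_M$. In particular, the $\zeta_k$ are bounded independently of $\eta$ and $C'$.

By Lemma 4.4(b), $\langle q_k,u_k-u_i\rangle=0$ for $i\le k$. Therefore

$$\langle g_k,x_k-x_i\rangle=\langle h_k,u_k-u_i\rangle+\langle q_k,\zeta_k-\zeta_i\rangle+O(\eta).$$

Let $\ell(i)<\ell(k)$. If $\ell(i)\le\ell(k)-2$, or if $k<N$ is terminal, then (d) makes the right side at least $C'-O(1)$. In the remaining cases, the first term is at least $-O(\eta)$ by (c), and the second is at least $\sigma a_{\ell(k)}$. For $k=N$, we use (c) and (d) at the terminal index $N-1$. Choosing $\eta$ small and $C'$ large completes the proof. □

**Theorem 4.6.** *Let $0<p\le1$, $v>0$ and $0<\delta<v/2$. Let $\mathcal Q_p$ be the class of quasi-convex functions on $\mathbb R^n$ with $\omega_f(r)\le r^p$.*

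(i) *For each $n\ge1$, there are a continuous quasi-convex $f$ on $X=\mathbb R^n$ and points $x_0,\dots,x_{N+1}$ that satisfy* (H1\*) *for $k\le N$, with $\omega(r)=r^p$, $\alpha_k=2$, $\beta_k=1$ and $v_k=v$, such that $f(x_N)-f(x_0)=(n+1)\delta^p$.*

(ii) *For each $n\ge1$, there are $f\in\mathcal Q_p$ and a run of the standard method on $X=\mathbb R^n$ with $0<v_k\le v$ such that $f(x_N)-f(x_0)=n\delta^p$.*

(iii) *For each $n\ge3$, there are $f\in\mathcal Q_p$, a hyperplane $X$ and a run of the standard method with $v_k=v$ such that $\limsup f(x_k)\ge f_*+(n-2)\delta^p$, with $f_*$ finite.*

(iv) *Let $n\ge3$ and $1<\theta<2$. For each sufficiently large $k$, there are $f\in\mathcal Q_p$, a hyperplane $X$ and a run of the standard method with $v_i=(f(x_i)-f_*)^{1/p}$ such that*

$$f(x_0)-f_*=1,\qquad\operatorname{dist}(x_0,X^*)\le2\sqrt k,\qquad f(x_k)-f_*=\theta^{n-3}.$$

*Proof.* (i) Fix $\delta'\in(\delta,v/2)$. Apply Lemma 4.4 with $m=n$, $w_j=v$ and $C=(n+1)^{1/p}\delta$, and with $\eta\le\delta'-\delta$ so small that $2\delta'+v\eta^2\le v$. Put $x_k:=u_k$ and $x_{N+1}:=u_N-vh_N$. Put $f_k:=\ell(k)\delta^p$ for $k<N$, and $f_N:=(n+1)\delta^p$.

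For $1\le k\le N$, property (b) provides a continuous nondecreasing function $\chi_k$ of coordinate $\ell(k)$, with values in $[0,f_k]$, that equals $f_k$ at $x_k$ and vanishes at every $x_i$ with $f_i<f_k$. Let $f$ be the maximum of all the $\chi_k$ and all the functions

$$\psi_k(y):=f_k-\big(\langle h_k,x_k-y\rangle+\delta'\big)_+^p\qquad(0\le k\le N).$$

Then $f$ is continuous and quasi-convex. By (c) and (d), $\psi_k(x_i)\le f_i$ for all $i,k\le N$, so $f(x_i)=f_i$. If $f_k-f(y)>r^p$, then $f_k-\psi_k(y)>r^p$, so $\langle h_k,x_k-y\rangle>r-\delta'$. Hence

$$\Delta_k(y)\le-2vr+2v\delta'+v^2\eta^2\le-2vr+v^2.$$

The step bound holds because $\eta\le1$.

For the other parts, we use the following interpolation. Suppose that finitely many points $x_k$, unit vectors $g_k$ and values $f_k\ge0$, together with a point $x^*$, satisfy

$$\langle g_k,x_k-x_i\rangle\ge(f_k-f_i)^{1/p}\ \text{ if }f_i<f_k,\qquad\langle g_k,x_k-x^*\rangle\ge f_k^{1/p}\ \text{ if }f_k>0.\tag{15}$$

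Define

$$f(x):=\max\Big\{0,\ \max_k\big(f_k-\langle g_k,x_k-x\rangle_+^p\big)\Big\}.$$

Then $f\in\mathcal Q_p$, $f(x^*)=0$ and $f(x_k)=f_k$. Moreover, $g_k\in\partial^*f(x_k)$, because $\langle g_k,x-x_k\rangle\ge0$ implies $f(x)\ge f_k$.

If (15) holds with $0<\|g_k\|\le1$, there are two ways to obtain unit vectors. We may normalize $g_k$ and shorten the stepsize accordingly. Alternatively, we may append the coordinate $\sqrt{1-\|g_k\|^2}$ to $g_k$ and take for $X$ the hyperplane on which the new coordinate vanishes, which preserves the stepsize.

(ii) Apply Lemma 4.5 with $M=n$, $w_j=v$, $\delta_j=\delta$ and $C=M^{1/p}\delta$. Then (15) holds with $f_k=\ell(k)\delta^p$ and $x^*=x_0$. Normalize the vectors.

(iii) Choose $\delta'\in(\delta,v/2)$ and $c>(v/2)^p$ with $(n-1)(\delta')^p-c\ge(n-2)\delta^p$. Repeat the construction in (ii) with $M=n-1$ and $\delta'$, this time appending a coordinate. Continue the method beyond $x_N$. By (13), it reaches the convex set $X\cap\{f\le c\}$, which contains $x_0$.

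This run is also a run for $\tilde f:=\max\{f,c\}\in\mathcal Q_p$. On $X\cap\{f\le c\}$, every unit vector is a quasi-subgradient of $\tilde f$, so every displacement within $X$ of length at most $v$ is admissible. We may therefore return to $x_0$ and repeat the run periodically. Each period contains an error of at least $(n-1)(\delta')^p-c$ for $\tilde f$.

(iv) Let $M:=n-2$, $F_0:=1$, $F_j:=\theta^{j-1}$ for $1\le j\le M$, and $D:=F_M^{1/p}$. Put $w_j:=F_j^{1/p}$ and $\delta_j:=(F_j-F_{j-1})^{1/p}$. Since $\theta<2$ and $p\le1$, Lemma 4.5 applies. With $C=5D$, it gives points $\bar x_i$ and vectors $\bar g_i$ for $0\le i\le N$.

Let $k>N$ and $R:=\sqrt k$. Add a first coordinate $t$, and put $x^*:=0$. Start at $(R+(k-N)/R,\,0)$, which has norm at most $2R$. Take $k-N$ steps with value $1$, stepsize $1$ and vector $(1/R,0)$, arriving at $(R,0)$. Then use the vectors $(2D/R,\bar g_i)$, with values $F_{\ell(i)}$ and stepsizes $w_{\ell(i)}$. The resulting points are $(R-O(1/R),\bar x_i)$.

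For large $R$, all these vectors have norm below $1$, and (15) holds for the following reasons.

- Against $x^*$, the inner product is $t/R\ge1$ in the first phase and at least $2D-o(1)$ in the second.
- Between points of the second phase, the strict inequalities of Lemma 4.5 are perturbed by $O(R^{-2})$.
- Against a point of the first phase, only labels at least $2$ need checking. There the inner product is at least $C-4D=D$.

Append a coordinate to obtain unit vectors. The total dimension is $n$, and $f(x_k)=F_M=\theta^{n-3}$. □

**Remark 2.** In parts (i) and (ii), the modulus in (7) and (5) is at most $v^p$, and $(\delta/v)^p\to1$ as $p\to0$. Hence $n+1$ is the least constant for which Theorem 3.1 holds for all moduli with $\omega(0)=0$, and the least constant in (5) lies in $[n,n+1]$. For fixed $p$, letting $\delta\to v/2$ shows that (7) is sharp within the factor $2^p$. Part (iii) shows that the loss linear in $n$ can recur forever. Part (iv) shows that, for $\lambda_k=1$, both bounds in (12) need a factor exponential in $n$.

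## 5. Conclusion

When the basic inequality holds at all feasible points of lower value, the dimension limits how far the function value can rise. This gives last-iterate conclusions for the constant, diminishing and dynamic stepsize rules. In particular, the subgradient method with stepsizes (2) converges in value for every uniformly continuous quasi-convex function on $\mathbb R^n$, with no coercivity assumption.

The constant $n+1$ in the abstract estimate is optimal over all moduli. We have not determined the best constant in (5) within $[n,n+1]$, the leading constant for a fixed Hölder order, or the best base of the exponential factor in (12).
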